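\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\bb}{\mathbf b}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\title{Learning the Kernel from the Trajectory:\\
Polynomial-Time Fourier Search on Random Walks,\\
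with Applications to Dequantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surrogate-based dequantization replaces a parameterized quantum circuit with a classical kernel on the same frequencies. Its guarantees require kernel weights aligned with an unknown target, and recent work on quantum Q-learning leaves open how to find such weights or test that they exist. That work models the replay buffer by independent uniform samples. In this model the existence of good weights is not enough, unless learning parity with noise is easy. We show that the obstacle disappears when the buffer is kept in order and the state performs a random walk. Specifically, take any known lazy symmetric walk on $\Z_q^d$ whose steps generate the group and each have probability at least $1/D$. From one passively observed trajectory with bounded noisy labels, our classical algorithm finds every Fourier coefficient of magnitude at least $\eta$, of any degree, in time $\poly(q,D,1/\eta)$. On the hypercube this improves the quasi-polynomial algorithm of Jackson and Wimmer, and shows that polynomial-weight thresholds of parities are learnable from random walks in polynomial time. For such walks, and circuits with integer frequencies, it gives a learner that competes with all kernel weightings at once, and a test for whether a good weighting exists. For a fixed discount factor and number of actions, it also dequantizes Q-learning in polynomial time whenever random actions produce such a walk and the optimal $Q$-function has polynomial norm for some unknown weighting.
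\end{abstract}

\tableofcontents

\section{Introduction}

Parameterized quantum circuits (PQCs) have been proposed as function approximators throughout machine learning, and it is important to know when a classical learner can do equally well. \emph{Surrogate-based dequantization} starts from the fact that a PQC model is a trigonometric polynomial, with frequencies fixed by its data encoding~\cite{schuld}. One can therefore try to replace the circuit by a kernel on those frequencies~\cite{landman,sweke,swekeTN}.

There are exponentially many frequencies, so the kernel must give most of them very little weight. The method is efficient when the weights are \emph{aligned} with the target. In effect, the classical learner has to know in advance where the large Fourier coefficients of the target are.

Rodriguez-Grasa, Jerbi, Sanz and Sweke~\cite{source} recently extended this program to quantum Q-learning. They analyze kernelized Fitted Q-Iteration, assuming Bellman closure, a bounded transition density, and weights aligned with every Bellman target. They leave open how to choose these weights, and how to test whether the targets have a sufficiently concentrated spectrum. To avoid temporal correlations, they model the replay buffer by independent uniform samples.

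We show that temporal correlations can solve both problems. Our setting is that the state performs a known, lazy, symmetric random walk on a periodic grid, with every possible step having inverse-polynomial probability. Our main result, Theorem~\ref{thm:main}, is a polynomial-time algorithm that finds all large Fourier coefficients of a regression function from a single such trajectory. The learner makes no queries and needs no control over the walk. The key observation is that correlations along the trajectory are matrix elements of a mixture of product states, with one product state per frequency. The dominant part of this mixture can be compressed into matrix product states and measured, entirely classically.

For these walks, the consequences are as follows.
\begin{enumerate}
\item A classical learner can compete in regression with every kernel weighting at once, and can estimate how well the best weighting does (Corollary~\ref{cor:reg}).
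\item Suppose that uniformly random actions produce the walk, and that $Q^*$ has polynomial norm for some weighting. Then a near-optimal policy can be learned in polynomial time, for a fixed discount factor and number of actions (Theorem~\ref{thm:rl}). With independent samples, the same task is as hard as learning parity with noise (Proposition~\ref{prop:lpn}).
\item On the hypercube, parities are agnostically learnable, and polynomial-weight thresholds of parities are learnable, in polynomial time (Corollary~\ref{cor:top}). The latter answers the question studied in Refs.~\cite{roch,jw}, for which the best bound known to us was quasi-polynomial.
\end{enumerate}

Section~\ref{sec:game} describes the task and earlier work. Sections~\ref{sec:prelim} and~\ref{sec:kernels} give background on reinforcement learning and PQC kernels. Section~\ref{sec:algo} develops the algorithm, Section~\ref{sec:bounds} states its guarantee, and Section~\ref{sec:deq} draws the consequences for dequantization. Full proofs, and a version for Brownian motion, are in the appendices.

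\section{Dequantization Without a Chosen Kernel}\label{sec:game}

As in Ref.~\cite{source}, Bob trains a PQC and Alice has only a classical computer. Alice has a \emph{relative-to-best} dequantization if her loss is within $\epsilon$ of that of the best model in Bob's class. A kernel-based guarantee asks her to fix weights $w$, and applies if the relevant functions have small norm for that $w$. We want the quantifiers in the other order.

\begin{question}[Dequantization with unknown weights]\label{q:main}
Is there one efficient classical algorithm that succeeds whenever the target has polynomial norm for \emph{some} weighting? Can Alice tell from her data whether such a weighting exists?
\end{question}

\subsection{Queries, Independent Samples and Trajectories}

The answer depends on whether Alice can locate large Fourier coefficients, and hence on how she receives her data.

\textbf{Queries.} If she can evaluate the target at inputs of her choice, the algorithms of Goldreich and Levin~\cite{gl} and Kushilevitz and Mansour~\cite{km} do this in polynomial time. Uniform quantum examples also suffice, by Fourier sampling~\cite{bj}.

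\textbf{Independent samples.} With independent uniform classical examples, the problem contains learning parity with noise (LPN). No polynomial-time algorithm for LPN is known~\cite{bkw}.

\textbf{Trajectories.} Bshouty, Mossel, O'Donnell and Servedio~\cite{bmos} showed how to find the large coefficients of \emph{low degree} from a random walk on the hypercube, in time exponential in the degree. This suffices to learn DNF formulas. It does not suffice for thresholds of parities, which are learnable with queries~\cite{jackson}. Roch~\cite{roch} learned that class from a modified walk that visits the coordinates in cyclic order. For the standard walk, Jackson and Wimmer~\cite{jw} removed the degree restriction at the price of quasi-polynomial time. High degree matters for dequantization, since a single entangling circuit can produce a frequency that involves every input coordinate.

\subsection{Our Contribution}

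\begin{center}
\textit{For the random walks of Definition~\ref{def:walk}, a passive trajectory is enough to find all large Fourier coefficients in polynomial time. In this setting Alice can learn the kernel weights from her data.}
\end{center}

Two ingredients of the algorithm come from elsewhere. Growing a small subspace of a tensor product one factor at a time is the basis of matrix product state tomography~\cite{cramer}. Our sweep is closest to the agnostic version of Bakshi et al.~\cite{bakshi}, and to the iterated projections of moment tensors in Refs.~\cite{liuli,dk}. Sampling measurement outcomes from a matrix product state is also standard~\cite{ferris}. What we add is the reduction. A labelled walk gives low-variance access to a positive mixture of tensor powers of any polynomial order, and at high order a simulated measurement identifies individual frequencies exactly.

\section{Reinforcement Learning Preliminaries}\label{sec:prelim}

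We consider a Markov decision process with state space $G=\Z_q^d$, where $q\ge2$. It has a finite action set $\A$, a transition kernel $P$ and a discount factor $\gamma\in(0,1)$. A state $x$ stands for the grid point $x/q\in[0,1)^d$. We scale rewards so that $|r|\le1-\gamma$, which puts all values in $[-1,1]$. The Bellman operator is
\[
(TQ)(x,a)=\E\bigl[r+\gamma\max_{a'}Q(x',a')\,\big|\,x,a\bigr].
\]
Its fixed point is the optimal action-value function $Q^*$, and $Q^\pi$ is the action-value function of a policy $\pi$.

Norms $\|\cdot\|_p$ and inner products of functions refer to the uniform distribution on $G$ or on $G\times\A$. Following Ref.~\cite{source}, the loss of a policy is
\[
\mathcal L(Q^\pi)=\|Q^*-Q^\pi\|_1 .
\]
Running times count arithmetic operations, and diagonalizing an $n\times n$ Hermitian matrix costs $\poly(n)$.

\section{PQC Kernels and the Fourier Norm}\label{sec:kernels}

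For $\omega\in\Z_q^d$, let
\[
\chi_\omega(x)=e^{2\pi i\langle\omega,x\rangle/q},\qquad
\hat f(\omega)=\E_x\bigl[f(x)\overline{\chi_\omega(x)}\bigr].
\]
The \emph{Fourier norm} of $f$ is $\|\hat f\|_1=\sum_\omega|\hat f(\omega)|$. For a function on $G\times\A$ we take the maximum over actions. Multiplying functions convolves their coefficients, so this norm is submultiplicative.

A PQC with Hamiltonian data encoding computes a function $f(z)=\sum_{k\in\Omega}c_ke^{i\langle k,z\rangle}$ of $z=(x/q,a)$, where the encoding determines the finite set $\Omega$~\cite{schuld}. We consider circuits with \emph{integer frequencies}, meaning that the state part of each $k$ lies in $2\pi\Z^d$. Suitably scaled Pauli encodings have this property.

A weighting is a symmetric probability vector $w$ on $\Omega$. It defines a kernel and a reproducing kernel Hilbert space (RKHS) norm,
\[
K_w(z,z')=\sum_k w_ke^{i\langle k,z-z'\rangle},\qquad
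\|f\|_w^2=\min\sum_k\frac{|c_k|^2}{w_k},
\]
where the minimum is over expansions of $f$ on the support of $w$. Up to the parameterization of the weights, these are the kernels used in Ref.~\cite{source}. The following standard fact describes the best that any weighting can do.

\begin{lemma}[The best weighting]\label{lem:weights}
For integer frequencies, $\|\hat f\|_1\le\|f\|_w$ for every weighting $w$. For a nonzero real function on $G$, the weights $w_\omega=|\hat f(\omega)|/\|\hat f\|_1$ give equality.
\end{lemma}

\begin{proof}
With the action fixed, each exponential is a phase times a character of $G$. Hence $\|\hat f\|_1\le\sum_k|c_k|\le(\sum_k|c_k|^2/w_k)^{1/2}$ by Cauchy--Schwarz. The second claim follows by substitution.
\end{proof}

It is therefore enough for Alice to compete with all functions of Fourier norm at most $B$. For this she need not know Bob's data encoding.

\section{An Algorithm for Finding the Frequencies}\label{sec:algo}

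\subsection{The Data Model: Labelled Walks}

\begin{definition}[Labelled walk]\label{def:walk}
Let $D$ be a positive integer. A distribution $\nu$ on $G$ with support $\Sigma$ is \emph{$D$-admissible} if
\begin{enumerate}
\item $\nu(b)=\nu(-b)\ge1/D$ for every $b\in\Sigma$, and
\item $\Sigma$ contains $0$ and generates $G$.
\end{enumerate}
A \emph{labelled walk} is a sequence $(x_t,y_t)_{t\ge0}$ with $x_0$ arbitrary, $x_{t+1}=x_t+b_t$ and $y_t\in[-1,1]$. Given the past, the pair $(b_t,y_t)$ is drawn from a distribution that depends only on $x_t$, and its first marginal is always $\nu$. The \emph{regression function} is $f(x)=\E[y_t\mid x_t=x]$.
\end{definition}

Note that $d\le|\Sigma|\le D$. The standard hypercube walk, which resamples one random bit at each step, has $q=2$ and $D=2d$. The label $y_t$ may be correlated with the next state, as a Bellman target is.

\subsection{The Idea}

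Associate with each frequency a unit vector that records its effect on one step:
\[
v_\omega=\sum_{b\in\Sigma}\sqrt{\nu(b)}\,\chi_\omega(b)\,|b\rangle\in\C^\Sigma .
\]
Characters are multiplicative, so $v_\omega^{\otimes j}$ records the effect on $j$ steps. Now define
\begin{equation}\label{eq:rho}
\rho_j=\sum_\omega|\hat f(\omega)|^2\,\bigl(v_\omega v_\omega^\dagger\bigr)^{\otimes j}.
\end{equation}
This operator is positive semidefinite, with trace $\|f\|_2^2\le1$. Up to normalization, it is the state obtained by Fourier sampling $\omega$ and then preparing $j$ copies of $v_\omega$. For large $j$, measuring those copies would reveal $\omega$.

Alice cannot prepare this state, but she can estimate its matrix elements. For $u\in(\C^\Sigma)^{\otimes j}$ and a word $\bb\in\Sigma^j$, put $\tilde u(\bb)=u_{\bb}/\sqrt{\nu^{\otimes j}(\bb)}$. Take a window of the walk, index its times by $0,\dots,2j+2$, and set
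\[
\bb=(b_2,\dots,b_{j+1}),\qquad
\bb'=(b_{j+2},\dots,b_{2j+1}),\qquad
Z=\frac{y_0\,\one[b_1=-b_0]}{\nu(b_0)} .
\]
Her estimator is
\begin{equation}\label{eq:est}
H(u,u')=Z\,y_{2j+2}\;\overline{\tilde u(\bb)}\;\tilde u'(-\bb').
\end{equation}
If the window starts at a uniform state and $u,u'$ are unit vectors, then $H(u,u')$ has mean $\langle u,\rho_ju'\rangle$ and second moment at most $D$. This bound does not grow with $j$. The factor $Z$ selects windows that begin with a step and its reversal, which separates the first label from the steps that follow.

\subsection{Some Problems}

There are two obstacles to using this estimator.
\begin{enumerate}
\item \textbf{Dimension.} The operator $\rho_j$ acts on a space of dimension $|\Sigma|^j$. Alice therefore adds one tensor factor at a time, and keeps only directions with large eigenvalue. The trace bounds the number she keeps. Positivity ensures that the rest of the spectrum cannot cancel a large coefficient.
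\item \textbf{Identification.} The resulting subspace nearly contains the desired product vectors, but does not single them out. Alice handles this by simulating a measurement of the maximally mixed state on the subspace. Each desired frequency then appears with inverse-polynomial probability.
\end{enumerate}

\subsection{The Algorithm}\label{sec:readout}

We first fix the measurement. For $b\in\Sigma\setminus\{0\}$, define
\[
X_b=|0\rangle\langle b|+|b\rangle\langle0|,\qquad
Y_b=-i|0\rangle\langle b|+i|b\rangle\langle0| .
\]
Their eigenvalues lie in $\{0,\pm1\}$, and
\begin{equation}\label{eq:mean}
\langle v_\omega,X_bv_\omega\rangle+i\langle v_\omega,Y_bv_\omega\rangle
=2\sqrt{\nu(0)\nu(b)}\;\chi_\omega(b).
\end{equation}
Let $\ell=D^3q^2$ and $m=2\ell(|\Sigma|-1)$. The \emph{readout} acts on $m$ tensor factors, and measures each $X_b$ and each $Y_b$ on $\ell$ factors of its own, in a fixed eigenbasis. For each $b$, it rounds the empirical version of~\eqref{eq:mean} to the nearest of the $q$ possible values. This gives a guess for $\langle\omega,b\rangle \bmod q$. It then solves these linear congruences, which takes polynomial time, and returns the solution if there is one. The solution is unique because $\Sigma$ generates $G$.

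\begin{algorithm}[ht]
\caption{Candidate frequencies from a labelled walk}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} step law $\nu$, threshold $\eta$, a labelled walk
\State $\theta\gets\eta^2/(48m)$, \quad $N\gets\lceil8mD^3/\theta^4\rceil$, \quad $W_0\gets\C$
\For{$j=1,\dots,m$}
\State Form the product orthonormal basis of $W_{j-1}\otimes\C^\Sigma$
\State For each pair $u,u'$ of basis vectors, average $H(u,u')$ over $N$ fresh, well-separated windows
\State Let $M_j$ be the Hermitian part of the resulting matrix
\State $W_j\gets$ span of the eigenvectors of $M_j$ with eigenvalue greater than $2\theta$
\State If $\dim W_j=0$ or $\dim W_j>1/\theta$, return the empty list
\EndFor
\State Simulate the readout $\lceil(4/\theta)\ln(8/\eta^2)\rceil$ times on the maximally mixed state on $W_m$
\State \textbf{Output:} all frequencies returned
\end{algorithmic}
\end{algorithm}

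The orthonormal basis of $W_j$ is stored through its coordinates in the basis of $W_{j-1}\otimes\C^\Sigma$. Each basis vector is thus a matrix product state of bond dimension at most $1/\theta$.

\section{Complexity Bounds for Fourier Search on a Random Walk}\label{sec:bounds}

We can now state the main result.

\begin{theorem}[Large Fourier coefficients from one trajectory]\label{thm:main}
Let $\nu$ be a known $D$-admissible distribution on $\Z_q^d$, and let $f$ be the regression function of a labelled walk with step law $\nu$. Let $0<\eta\le1$, $0<\zeta\le\eta/4$ and $0<\delta<1$. There is a classical algorithm that observes one trajectory and outputs a set $\Lambda$ and numbers $(c_\omega)_{\omega\in\Lambda}$ such that, with probability at least $1-\delta$,
\[
\{\omega:|\hat f(\omega)|\ge\eta\}\subseteq\Lambda\subseteq\{\omega:|\hat f(\omega)|\ge\eta/2\},
\qquad
|c_\omega-\hat f(\omega)|\le\zeta\quad\text{for all }\omega\in\Lambda .
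\]
Its running time and the length of the trajectory are $\poly(q,D,1/\zeta,\log(1/\delta))$.
\end{theorem}

We assume nothing about the degree of these coefficients, the separation between their frequencies, or the rest of the spectrum. The polynomial has high degree, and we have not tried to reduce it.

\textbf{Proof sketch.} The full proof is in Appendix~\ref{app:main}.

\textit{Step 1: Matrix elements (Appendix~\ref{app:est}).} The autocorrelation of $f$ has Fourier coefficients $|\hat f(\omega)|^2$. Together with the symmetry of $\nu$, this shows that~\eqref{eq:est} is unbiased.

\textit{Step 2: The sweep (Appendix~\ref{app:sweep}).} If $|\hat f(\omega)|\ge\eta$, each truncation removes at most $3\theta/\eta^2$ from the squared norm of the tensor power of $v_\omega$. These losses add up without amplification, so $v_\omega^{\otimes m}$ remains close to $W_m$.

\textit{Step 3: The readout (Appendix~\ref{app:read}).} On $v_\omega^{\otimes m}$ the readout usually returns $\omega$. On the maximally mixed state on $W_m$, it therefore does so with probability at least $\theta/4$.

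\textit{Step 4: Pruning (Appendix~\ref{app:combine}).} The coefficient of any given frequency is easy to estimate, so false candidates can be removed. \qed

Before returning to dequantization, we record what this gives on the hypercube. A \emph{threshold of parities of weight $W$} is a function $\operatorname{sign}(\sum_\omega a_\omega\chi_\omega)$ on $\Z_2^d$, where the $a_\omega$ are integers, $\sum_\omega|a_\omega|\le W$, and the sum inside the sign never vanishes.

\begin{corollary}[Learning from the hypercube walk]\label{cor:top}
From the standard walk on $\Z_2^d$, the following can be done with probability at least $1-\delta$.
\begin{enumerate}
\item For any labelled walk with labels in $\{\pm1\}$, find a parity or negated parity whose error is within $\epsilon$ of the best, in time $\poly(d,1/\epsilon,\log(1/\delta))$.
\item Learn any threshold of parities of weight $W$ to error $\epsilon$ from noiseless labels, in time $\poly(d,W,1/\epsilon,\log(1/\delta))$.
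\end{enumerate}
Errors are measured under the uniform distribution.
\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\section{Sufficient Conditions for Dequantization with Unknown Weights}\label{sec:deq}

\subsection{Finding and Testing the Weights}

Define
\[
\Delta_B(f)=\min\bigl\{\|f-g\|_2^2:\ \|\hat g\|_1\le B\bigr\}.
\]
By Lemma~\ref{lem:weights}, this is the smallest approximation error that any weighting achieves with RKHS norm at most $B$. The next result answers both parts of Question~\ref{q:main} for labelled walks.

\begin{corollary}[Competing with every weighting]\label{cor:reg}
In the setting of Theorem~\ref{thm:main}, let $B\ge1$ and $0<\epsilon\le1$. In time $\poly(q,D,B,1/\epsilon,\log(1/\delta))$, and with probability at least $1-\delta$, Alice can compute:
\begin{enumerate}
\item a real function $h$ with $\|f-h\|_2^2\le\Delta_B(f)+\epsilon$;
\item the value of $\Delta_B(f)$, to within $\epsilon$;
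\item the magnitudes $|\hat f(\omega)|$ in decreasing order, each to within $\epsilon$ (unlisted entries are estimated as zero).
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. The squared-loss risk of $h$ under uniform inputs is $\|f-h\|_2^2$ plus a constant. The first part is therefore a relative-to-best dequantization of regression whenever Bob's best model has polynomial norm for some weighting. The other two parts provide the test of spectral concentration sought in Ref.~\cite{source}, at any inverse-polynomial resolution.

\subsection{Quantum Q-learning}

\begin{assumption}[Random actions produce a random walk]\label{ass:walk}
Alice observes one trajectory, in order, in which actions are chosen independently and uniformly. There is a known $D$-admissible $\nu$ such that
\[
\frac1{|\A|}\sum_{a\in\A}P(x+b\mid x,a)=\nu(b)\qquad\text{for all }x,b\in G .
\]
\end{assumption}

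\textbf{Justification:} This describes a replay buffer filled by random exploration of a periodic gridworld with symmetric moves and a chance of standing still. It also covers a state that diffuses independently of the agent, so that queries are impossible even with online access. The effect of an individual action may depend on the state in an unknown way, provided that the average over actions does not. Rewards are unrestricted apart from boundedness.

\textbf{Role:} Any fixed function of a transition with values in $[-1,1]$ defines a labelled walk. Theorem~\ref{thm:main} and Corollary~\ref{cor:reg} therefore apply to Bellman targets. The assumption also makes the uniform distribution stationary, which controls error propagation.

\begin{theorem}[Dequantization of Q-learning with unknown weights]\label{thm:rl}
Suppose that Assumption~\ref{ass:walk} holds. Let $B\ge1$ and $0<\epsilon\le1$. Let $p$ be the smallest positive even integer with $p\ge2\ln|\A|/(1-\gamma)$. There is a classical algorithm that, with probability at least $1-\delta$, outputs a policy $\pi$ satisfying
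\[
\mathcal L(Q^\pi)\le\epsilon+\frac{16}{(1-\gamma)^2}\,\inf_{\|\hat f\|_1\le B}\|f-Q^*\|_p ,
\]
where $f$ ranges over real functions on $G\times\A$. Its running time and the length of the trajectory are at most
\[
\poly\bigl(q,D,|\A|,\log(1/\delta)\bigr)\cdot\Bigl(\frac{2B}{\epsilon(1-\gamma)}\Bigr)^{O(p)} .
\]
In particular, if $\|Q^*\|_w\le B$ for some weighting $w$ of integer frequencies, then $\mathcal L(Q^\pi)\le\epsilon$.
\end{theorem}

The algorithm is Fitted Q-Iteration, with each regression carried out by boosting on the frequencies found by Theorem~\ref{thm:main}. It is given and analyzed in Appendix~\ref{app:rl}.

Reference~\cite{source} places three requirements on Alice's weights: polynomial decay, tensor network structure, and alignment with every Bellman target. Under Assumption~\ref{ass:walk}, these are replaced by the existence of a weighting aligned with $Q^*$ alone. Bellman closure is not needed.

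\subsection{Why the Order of the Buffer Matters}

The familiar hardness of noisy parities shows that Theorem~\ref{thm:rl} depends on the temporal correlations. In LPN one must recover $v\in\Z_2^d$ from independent pairs $(x,y)$, where $x$ is uniform and $y$ equals $\chi_v(x)$ with probability $3/4$ and $-\chi_v(x)$ otherwise.

\begin{proposition}[Independent samples]\label{prop:lpn}
There is a family of environments with $q=|\A|=2$ and $\gamma=1/2$ whose dynamics satisfy Assumption~\ref{ass:walk} with $D=2d$, and in which $Q^*$ is a PQC model of Fourier norm $1/2$. Suppose that a polynomial-time algorithm finds an efficiently evaluable deterministic policy of loss at most $1/8$ on this family, with probability at least $2/3$, from independent transitions with uniform $(x,a)$. Then LPN can be solved in polynomial time.
\end{proposition}

\begin{proof}
Let the state follow the standard hypercube walk, regardless of the action $a\in\{\pm1\}$. The reward is $ay/2$, where $y$ is a fresh LPN label of the current state. Then
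\[
Q^*(x,a)=\tfrac14\bigl(1+a\chi_v(x)\bigr),\qquad
\mathcal L(Q^\pi)=\tfrac14\bigl(1-\E_x[\pi(x)\chi_v(x)]\bigr).
\]
A PQC computes $Q^*$ by encoding $x$ and $a$ in the computational basis, flipping the action qubit under the control of the bits selected by its parameters, and measuring $\tfrac12|0\rangle\langle0|$ on that qubit.

One LPN example simulates one independent transition. A policy of loss at most $1/8$ has correlation at least $1/2$ with $\chi_v$. We can evaluate this policy anywhere, so the Goldreich--Levin algorithm gives a short list containing $v$. Fresh examples identify $v$ in the list.
\end{proof}

\begin{remark}[Scope]
Assumption~\ref{ass:walk} is not implied by the assumptions of Ref.~\cite{source}, and does not imply them. In particular, a local walk has an exponentially large transition density. The exponent in Theorem~\ref{thm:rl} grows with $\ln|\A|/(1-\gamma)$, and when $Q^*$ is only approximated the guarantee loses a factor and uses the $L^p$ norm. We also do not simulate Fourier sampling in full, since only large coefficients are recovered. We leave open whether Theorem~\ref{thm:main} extends to walks with drift, or with state-dependent step probabilities.
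\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We follow the four steps of the proof sketch, after first reducing to independent windows. Call $\omega$ \emph{heavy} if $|\hat f(\omega)|\ge\eta$. By Parseval's identity, at most $\eta^{-2}$ frequencies are heavy.

\subsection{A Starting Observation}\label{app:mix}

By symmetry, $\lambda_\omega=\E_{b\sim\nu}\chi_\omega(b)$ is real. If $\omega\ne0$, some $b\in\Sigma$ has $\chi_\omega(b)\ne1$, because $\Sigma$ generates $G$. Hence
\[
1-\lambda_\omega\ge\frac{2\sin^2(\pi/q)}{D}\ge\frac8{Dq^2},
\qquad
1+\lambda_\omega\ge2\nu(0)\ge\frac8{Dq^2}.
\]
By Cauchy--Schwarz and Parseval, the total variation distance between a sum of $t$ steps and a uniform element of $G$ is at most
\[
\frac12\Bigl(\sum_{\omega\ne0}\lambda_\omega^{2t}\Bigr)^{1/2}\le q^{d/2}e^{-8t/(Dq^2)} .
\]
Suppose that Alice discards $O(Dq^2(d\log q+\log(n/\beta)))$ steps before each of $n$ windows. Conditionally on the earlier windows, each starting state is then within $\beta/n$ of uniform. The starting state determines the law of a window. So, except with probability $\beta$, the windows can be coupled to independent windows with uniform starting states. We analyze such windows below, and account for $\beta$ at the end.

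\subsection{Estimating Matrix Elements}\label{app:est}

\begin{lemma}\label{lem:est}
Let $j\ge0$, let $u,u'\in(\C^\Sigma)^{\otimes j}$ be unit vectors, and let $x_0$ be uniform. Then
\[
\E\,H(u,u')=\langle u,\rho_ju'\rangle,\qquad \E|H(u,u')|^2\le D .
\]
\end{lemma}

\begin{proof}
Whenever $Z\ne0$ we have $x_2=x_0$. Given $(x_0,b_0,y_0)$, the event $b_1=-b_0$ has probability $\nu(b_0)$. So for every function $g$ on $G$,
\begin{equation}\label{eq:return}
\E[Zg(x_2)]=\E[y_0g(x_0)]=\E_x[f(x)g(x)] .
\end{equation}
Each step has law $\nu$ given the past. The words $\bb,\bb'$ are therefore independent, have law $\nu^{\otimes j}$, and are independent of $(Z,x_2)$. Write $s$ and $s'$ for the sums of their letters. The conditional mean of $y_{2j+2}$ given the past is $f(x_2+s+s')$. By~\eqref{eq:return},
\[
\E\,H(u,u')=\E_{\bb,\bb'}\Bigl[\overline{\tilde u(\bb)}\,\tilde u'(-\bb')\;\E_x[f(x)f(x+s+s')]\Bigr].
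\]
Since $f$ is real, the inner expectation equals $\sum_\omega|\hat f(\omega)|^2\chi_\omega(s)\chi_\omega(s')$. From the definitions of $\tilde u$ and $v_\omega$,
\[
\E_{\bb}\bigl[\overline{\tilde u(\bb)}\chi_\omega(s)\bigr]=\langle u,v_\omega^{\otimes j}\rangle .
\]
Since $-\bb'$ has the same law as $\bb'$,
\[
\E_{\bb'}\bigl[\tilde u'(-\bb')\chi_\omega(s')\bigr]
=\E_{\bb'}\bigl[\tilde u'(\bb')\overline{\chi_\omega(s')}\bigr]
=\langle v_\omega^{\otimes j},u'\rangle .
\]
Multiplying these and summing over $\omega$ gives the first claim.

For the second claim, $|y_{2j+2}|\le1$ and $\E|\tilde u(\bb)|^2=\E|\tilde u'(-\bb')|^2=1$. Independence then gives
\[
\E|H(u,u')|^2\le\E Z^2\le\sum_{b\in\Sigma}\frac{\nu(b)\nu(-b)}{\nu(b)^2}=|\Sigma|\le D .\qedhere
\]
\end{proof}

\subsection{The Sweep}\label{app:sweep}

Let $\Pi_j$ be the orthogonal projector onto $W_j$. Call round $j$ \emph{accurate} if $M_j$ is within $\theta$, in operator norm, of the compression of $\rho_j$ to $W_{j-1}\otimes\C^\Sigma$.

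Condition on the earlier rounds. The matrix $M_j$ has at most $(D/\theta)^2$ entries. By Lemma~\ref{lem:est}, its expected squared Frobenius error is at most $D^3/(\theta^2N)$, since taking the Hermitian part cannot increase the error. By Markov's inequality, round $j$ is inaccurate with probability at most $D^3/(\theta^4N)\le1/(8m)$. Thus all executed rounds are accurate with probability at least $7/8$.

\begin{lemma}\label{lem:sweep}
Suppose that all executed rounds are accurate and that $\omega$ is heavy. Then Algorithm~\ref{alg:main} does not return early, and
\[
\bigl\|v_\omega^{\otimes m}-\Pi_mv_\omega^{\otimes m}\bigr\|\le\tfrac14 .
\]
\end{lemma}

\begin{proof}
Every unit vector $u\in W_j$ satisfies $\langle u,\rho_ju\rangle\ge\theta$. Summing over an orthonormal basis gives $\theta\dim W_j\le\tr\rho_j\le1$.

Let $E_j$ be the orthogonal complement of $W_j$ inside $W_{j-1}\otimes\C^\Sigma$. It is spanned by eigenvectors of $M_j$ with eigenvalue at most $2\theta$. Every term of~\eqref{eq:rho} is positive semidefinite, so each unit vector $e\in E_j$ satisfies
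\[
\eta^2\,|\langle e,v_\omega^{\otimes j}\rangle|^2\le\langle e,\rho_je\rangle\le3\theta .
\]
The projection of $v_\omega^{\otimes j}$ onto $E_j$ therefore has squared norm at most $3\theta/\eta^2=1/(16m)$.

Its projection onto $W_j\oplus E_j$ is $(\Pi_{j-1}v_\omega^{\otimes(j-1)})\otimes v_\omega$, and $\|v_\omega\|=1$. By Pythagoras,
\[
\|\Pi_jv_\omega^{\otimes j}\|^2\ge\|\Pi_{j-1}v_\omega^{\otimes(j-1)}\|^2-\frac1{16m}.
\]
By induction, $\|\Pi_jv_\omega^{\otimes j}\|^2\ge15/16$ for all $j\le m$. In particular no $W_j$ is zero, and the case $j=m$ is the stated bound.
\end{proof}

\subsection{The Readout}\label{app:read}

\begin{lemma}\label{lem:read}
Under the hypotheses of Lemma~\ref{lem:sweep}, the readout applied to $\Pi_m/\dim W_m$ returns $\omega$ with probability at least $\theta/4$.
\end{lemma}

\begin{proof}
First apply the readout to the product vector $\psi=v_\omega^{\otimes m}$, on which the outcomes are independent. For each $b$, the empirical version of~\eqref{eq:mean} is unbiased and has variance at most $2/\ell$. Its $q$ possible means are at least
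\[
\frac2D\cdot2\sin\frac\pi q\ge\frac8{Dq}
\]
apart. By Chebyshev's inequality, rounding fails with probability at most $(2/\ell)(Dq/4)^2=1/(8D)$. A union bound over $b$ shows that $\omega$ is returned with probability at least $7/8$.

Let $R$ project onto the measurement outcomes for which the readout returns $\omega$. We have shown that $\|R\psi\|\ge\sqrt{7/8}>3/4$. Lemma~\ref{lem:sweep} then gives $\|R\Pi_m\psi\|\ge1/2$. Hence
\[
\tr(R\Pi_m)=\|R\Pi_m\|_{\mathrm F}^2\ge\|R\Pi_m\psi\|^2\ge\tfrac14 .
\]
The required probability is $\tr(R\Pi_m)/\dim W_m$, and $\dim W_m\le1/\theta$.
\end{proof}

\subsection{Time Complexity}

Write the stored basis of $W_j$ as
\[
u^{(j)}_\beta=\sum_{\alpha,b}A_j[b]_{\alpha\beta}\;u^{(j-1)}_\alpha\otimes|b\rangle .
\]
Orthonormality means that $\sum_bA_j[b]^\dagger A_j[b]=I$. The entry of $u^{(j)}_\beta$ at the word $(b_1,\dots,b_j)$ is the scalar $A_1[b_1]\cdots A_j[b_j]e_\beta$, where $e_\beta$ is a standard basis vector. These matrices have at most $1/\theta$ rows and columns, so~\eqref{eq:est} can be evaluated in polynomial time.

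To simulate the readout, let $\{|c\rangle\}$ be the measurement basis on factor $j$, and put $A'_j[c]=\sum_b\langle c|b\rangle A_j[b]$. Again $\sum_cA'_j[c]^\dagger A'_j[c]=I$. Choose $\beta$ uniformly and set $z=e_\beta$. For $j=m,\dots,1$, draw $c_j$ with probability $\|A'_j[c_j]z\|^2$, and replace $z$ by the normalization of $A'_j[c_j]z$. The product of these probabilities telescopes to
\[
\bigl|A'_1[c_1]\cdots A'_m[c_m]e_\beta\bigr|^2=\bigl|\langle c_1\cdots c_m|u^{(m)}_\beta\rangle\bigr|^2 .
\]
Averaging over $\beta$ gives exactly the outcome distribution for $\Pi_m/\dim W_m$.

Finally, $m\le2D^4q^2$. All other parameters of Algorithm~\ref{alg:main} are therefore polynomial in $q$, $D$ and $1/\eta$, and so is its running time.

\subsection{Combining the Bounds}\label{app:combine}

Suppose that all rounds are accurate. By Lemma~\ref{lem:read}, a given heavy frequency is missed with probability at most $\eta^2/8$. So some heavy frequency is missed with probability at most $1/8$. Add $1/8$ for an inaccurate round, and $1/8$ for the coupling in Appendix~\ref{app:mix}. From any starting state, one run then lists all heavy frequencies with probability at least $5/8$.

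Repeat the algorithm $\lceil\log_2(2/\delta)\rceil$ times on successive parts of the trajectory, and merge the lists. The merged list has polynomial size, and contains every heavy frequency with probability at least $1-\delta/2$.

For each candidate, let $c_\omega$ be the average of $y_t\overline{\chi_\omega(x_t)}$ over fresh, well-separated times. By Hoeffding's inequality and Appendix~\ref{app:mix}, polynomially many samples make all these estimates $\zeta$-accurate with probability at least $1-\delta/2$. Let $\Lambda$ consist of the candidates with $|c_\omega|\ge3\eta/4$. Since $\zeta\le\eta/4$, both inclusions in Theorem~\ref{thm:main} hold. \qed

\section{Proofs of Corollaries~\ref{cor:top} and~\ref{cor:reg}}\label{app:cor}

In each proof we divide the failure probability among the polynomially many estimation steps, and assume that they all succeed.

\begin{proof}[Proof of Corollary~\ref{cor:top}]
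For the first part, the error of $\pm\chi_\omega$ is $(1\mp\hat f(\omega))/2$. Apply Theorem~\ref{thm:main} with $\eta=\epsilon$ and $\zeta=\epsilon/4$. Return the frequency with the largest $|c_\omega|$, with the sign of its estimate. If $\Lambda$ is empty, every coefficient has magnitude below $\epsilon$, and any parity will do.

For the second part we boost, as in Jackson's algorithm~\cite{jackson}. Let $f=\operatorname{sign}F$, where $F=\sum_\omega a_\omega\chi_\omega$, so that $fF\ge1$. Define
\[
\mu(t)=\min\{1,\max\{0,1-t\}\},\qquad \varphi(t)=\int_t^\infty\mu(u)\,du .
\]
Then $\varphi\ge0$, $\varphi(0)=1/2$, and $\varphi'=-\mu$ is $1$-Lipschitz.

Start with $h=0$ and set $\eta=\epsilon/W$. Apply Theorem~\ref{thm:main}, with $\zeta=\eta/4$, to the labels $f\mu(fh)$, which Alice can compute from the observed ones. If it returns a frequency $\omega$, the corresponding coefficient has magnitude at least $\eta/2$, and the estimate gives its sign. Add $(\eta/2)\chi_\omega$ to $h$ with that sign. This decreases $\E\varphi(fh)$ by at least $\eta^2/4-\eta^2/8$. So after at most $4/\eta^2$ updates, the returned list is empty.

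At that point every coefficient of $f\mu(fh)$ has magnitude below $\eta$. Hence
\[
\Pr[fh\le0]\le\E\,\mu(fh)\le\E[\mu(fh)fF]\le W\eta=\epsilon ,
\]
and $\operatorname{sign}h$ is the required hypothesis.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Apply Theorem~\ref{thm:main} with $\eta=\epsilon/(4B)$ and $\zeta=\eta\sqrt\epsilon/4$. Set $c_\omega=0$ outside $\Lambda$. Then $|c_\omega-\hat f(\omega)|\le\eta$ for every $\omega$. Sorting does not increase the largest entrywise error, which proves the third part.

For the first part, let $h=\operatorname{Re}\sum_\omega c_\omega\chi_\omega$. Since $|\Lambda|\le4/\eta^2$,
\[
\|f-h\|_2^2\le\sum_{\omega\notin\Lambda}|\hat f(\omega)|^2+\frac\epsilon4 .
\]
On the other hand, every $g$ with $\|\hat g\|_1\le B$ satisfies
\[
\|f-g\|_2^2\ge\sum_{\omega\notin\Lambda}|\hat f(\omega)-\hat g(\omega)|^2
\ge\sum_{\omega\notin\Lambda}|\hat f(\omega)|^2-2\eta B .
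\]
Since $2\eta B=\epsilon/2$, the first part follows.

For the second part, we may allow complex $g$ in the definition of $\Delta_B$. Taking the real part increases neither the Fourier norm nor the distance to $f$. Thus
\[
\Delta_B(f)=\|f\|_2^2-\max_{\sum_\omega|z_\omega|\le B}\;
\sum_\omega\Bigl(2\operatorname{Re}\bigl(\overline{z_\omega}\hat f(\omega)\bigr)-|z_\omega|^2\Bigr).
\]
Replacing $\hat f$ by $c$ changes the maximum by at most $2\eta B=\epsilon/2$. The new maximizer is the Euclidean projection of $c$ onto the $\ell_1$ ball, which is found by soft thresholding. Finally, Lemma~\ref{lem:est} with $j=0$ gives $\|f\|_2^2=\E[Zy_2]$. Since $|Zy_2|\le D$, this can be estimated to within $\epsilon/2$ in polynomial time.
\end{proof}

\section{Proof of Theorem~\ref{thm:rl}}\label{app:rl}

We first show that $T$ contracts in $L^p$. We then construct a regression step that does not undo this contraction. The $L^p$ analysis of value iteration goes back to Munos~\cite{munos}. The regression step is a form of low-degree multicalibration~\cite{lowdeg}, and its analysis uses the convexity argument behind omniprediction~\cite{omni}. Under a different coverage condition, Xie and Jiang~\cite{bvft} dispensed with Bellman closure by comparing all pairs of candidate functions.

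\subsection{Contraction}

Let $\kappa=\gamma|\A|^{1/p}$. Our choice of $p$ gives $\kappa\le\gamma e^{(1-\gamma)/2}\le\sqrt\gamma$. Hence
\[
1-\kappa\ge\frac{1-\gamma}2,\qquad \kappa\le e^{-(1-\gamma)/2}.
\]
For $h$ on $G\times\A$, put $(Jh)(x,a)=\gamma\,\E[\max_{a'}|h(x',a')|\mid x,a]$. If $(x,a)$ is uniform, then so is $x'$, by Assumption~\ref{ass:walk}. Jensen's inequality gives
\begin{equation}\label{eq:contract}
\|Jh\|_p^p\le\gamma^p\,\E_{x'}\sum_{a'}|h(x',a')|^p=\kappa^p\|h\|_p^p .
\end{equation}
Since $|TQ-Q^*|\le J(Q-Q^*)$ pointwise, it follows that
\begin{equation}\label{eq:T}
\|TQ-Q^*\|_p\le\kappa\|Q-Q^*\|_p .
\end{equation}
Now let $\pi$ be greedy for $Q$. Then $\max_aQ^*(x,a)-Q^*(x,\pi(x))\le2\max_a|Q-Q^*|(x,a)$. Subtracting the Bellman equations of $Q^*$ and $Q^\pi$ gives
\[
0\le Q^*-Q^\pi\le2J(Q-Q^*)+J(Q^*-Q^\pi).
\]
By~\eqref{eq:contract},
\begin{equation}\label{eq:greedy}
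\mathcal L(Q^\pi)\le\|Q^*-Q^\pi\|_p\le\frac{2\kappa}{1-\kappa}\|Q-Q^*\|_p\le\frac4{1-\gamma}\|Q-Q^*\|_p .
\end{equation}

\subsection{The Regression Step}

\begin{lemma}\label{lem:fit}
Let $Q:G\times\A\to[-1,1]$ be a function that Alice can evaluate. Let $0<\xi\le1$ and $\eta=(\xi/2B)^p/|\A|$. With $O(p|\A|/\eta^2)$ successful calls to Theorem~\ref{thm:main}, at threshold $\eta$ and accuracy $\eta/8$, she can construct $g:G\times\A\to[-1,1]$ such that
\[
\|g-f\|_p\le\|TQ-f\|_p+\xi\qquad\text{for every real $f$ with }\|\hat f\|_1\le B .
\]
The function $g$ can be evaluated in time $\poly(d,p,1/\eta)$, without evaluating $Q$.
\end{lemma}

\begin{proof}
Start with $g=0$. For each $a\in\A$ and $n\in\{0,\dots,p-1\}$, apply Theorem~\ref{thm:main} to a fresh part of the trajectory, with labels
\[
y_t=\tfrac12\,\one[a_t=a]\;g(x_t,a)^n\Bigl(r_t+\gamma\max_{a'}Q(x_{t+1},a')-g(x_t,a)\Bigr)\in[-1,1].
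\]
This is a labelled walk with regression function
\[
F_{a,n}(x)=\frac1{2|\A|}\,g(x,a)^n\,(TQ-g)(x,a).
\]
If all the returned lists are empty, stop. Otherwise choose $a,n$ and a returned frequency $\omega$, and put
\[
\psi=\operatorname{Re}\Bigl(\frac{c_\omega}{|c_\omega|}\chi_\omega\Bigr),\qquad
h(x,a')=\one[a'=a]\,g(x,a)^n\,\psi(x).
\]
We have $|c_\omega|\ge\eta/2-\eta/8$, and so $\E[F_{a,n}\psi]\ge|c_\omega|-\eta/8\ge\eta/4$. Therefore $\langle TQ-g,h\rangle\ge\eta/2$, while $|h|\le1$.

Replace $g$ by $\clip(g+\eta h/2)$, where $\clip$ truncates to $[-1,1]$, and repeat. Since $|TQ|\le1$, truncation cannot increase the distance to $TQ$. Each update thus decreases $\|TQ-g\|_2^2$ by at least $\eta^2/2-\eta^2/4$. This quantity is initially at most $1$, so there are at most $4/\eta^2$ updates. Alice evaluates $g$ by replaying them.

When the procedure stops, every Fourier coefficient of every $F_{a,n}$ has magnitude below $\eta$. Submultiplicativity of the Fourier norm gives
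\[
|\langle TQ-g,\;g^nf^j\rangle|=2\Bigl|\sum_a\E_x\bigl[F_{a,n}(x)f(x,a)^j\bigr]\Bigr|\le2|\A|\eta B^j .
\]
By the binomial theorem,
\[
|\langle TQ-g,(g-f)^{p-1}\rangle|\le2|\A|\eta(1+B)^{p-1}\le\xi^p .
\]
Since $p$ is even, H\"older's inequality now gives
\[
\|g-f\|_p^p=\langle g-TQ,(g-f)^{p-1}\rangle+\langle TQ-f,(g-f)^{p-1}\rangle
\le\xi^p+\|TQ-f\|_p\,\|g-f\|_p^{p-1}.
\]
If $\|g-f\|_p\le\xi$ there is nothing to prove. Otherwise, divide by $\|g-f\|_p^{p-1}$.
\end{proof}

\subsection{Propagating the Error}

Set
\[
\xi=\frac{\epsilon(1-\gamma)^2}{16},\qquad
K=\Bigl\lceil\frac2{1-\gamma}\ln\frac8{\epsilon(1-\gamma)}\Bigr\rceil .
\]
Let $Q_0=0$, obtain $Q_{k+1}$ from $Q_k$ by Lemma~\ref{lem:fit}, and output the greedy policy $\pi$ of $Q_K$. Cap each regression at $4/\eta^2$ updates, and divide $\delta$ among the $O(Kp|\A|/\eta^2)$ calls to Theorem~\ref{thm:main}. This gives the stated running time, and all calls succeed with probability at least $1-\delta$.

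Fix $f$ with $\|\hat f\|_1\le B$, and write $\tau=\|f-Q^*\|_p$. Lemma~\ref{lem:fit}, the triangle inequality and~\eqref{eq:T} give
\[
\|Q_{k+1}-Q^*\|_p\le\|TQ_k-Q^*\|_p+2\tau+\xi\le\kappa\|Q_k-Q^*\|_p+2\tau+\xi .
\]
Iterating, $\|Q_K-Q^*\|_p\le\kappa^K+2(2\tau+\xi)/(1-\gamma)$. By~\eqref{eq:greedy},
\[
\mathcal L(Q^\pi)\le\frac{4\kappa^K}{1-\gamma}+\frac{8\xi}{(1-\gamma)^2}+\frac{16\tau}{(1-\gamma)^2}
\le\epsilon+\frac{16\tau}{(1-\gamma)^2}.
\]
This holds for all such $f$ simultaneously, so we may take the infimum. The last statement of the theorem follows from Lemma~\ref{lem:weights}. \qed

\section{Continuous State Spaces}\label{app:brownian}

The Fourier search also works for finely sampled Brownian motion, provided that each label is conditionally independent of the next step. Here $\chi_\omega(x)=e^{2\pi i\langle\omega,x\rangle}$ with $\omega\in\Z^d$.

\begin{proposition}[Brownian states]
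Let $L\ge1$, and let $0<\sigma\le1/(60dL^2)$ be known. Consider a labelled walk on $(\mathbb R/\Z)^d$ with observed increments $b_t\sim\mathcal N(0,\sigma^2I)$, in which $y_t$ and $b_t$ are independent given $x_t$. Then the conclusion of Theorem~\ref{thm:main} holds, with the first inclusion restricted to $\|\omega\|_2\le L$, in time $\poly(d,1/\sigma,1/\zeta,\log(1/\delta))$.
\end{proposition}

\begin{proof}
We describe the changes to Appendix~\ref{app:main}.

\emph{Mixing.} The squared total variation distance from uniform after $t$ steps is at most
\[
\Bigl(\sum_{n\in\Z}e^{-4\pi^2\sigma^2tn^2}\Bigr)^d-1 .
\]
A gap of $O(\sigma^{-2}\log(2d/\beta))$ steps therefore gives distance at most $\beta$.

\emph{Matrix elements.} Replace $\C^\Sigma$ by $\C^{d+1}$, using the orthonormal functions $\phi_0(b)=1$ and $\phi_n(b)=b^{(n)}/\sigma$, where $b^{(n)}$ is the $n$th coordinate. Put
\[
\tilde u(b_1,\dots,b_j)=\sum_{n_1,\dots,n_j}u_{n_1\cdots n_j}\prod_t\phi_{n_t}(b_t).
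\]
With $s=4\pi^2\sigma^2\|\omega\|_2^2$, define
\[
v_\omega=\bigl(\E[\phi_n(b)\chi_\omega(b)]\bigr)_{n=0}^d=e^{-s/2}\,(1,\,2\pi i\sigma\omega).
\]
Then $1-s^2/2\le\|v_\omega\|^2=e^{-s}(1+s)\le1$. So~\eqref{eq:rho} is still positive semidefinite, with trace at most $1$. No reversal is needed in the estimator: take $Z=y_0$, start the two words at $b_0$, and end with the label $y_{2j}$. The proof of Lemma~\ref{lem:est} gives the same mean, and second moment at most $1$.

\emph{The sweep.} Let $\ell=\lceil d/\sigma^2\rceil$ and $m=d\ell$. If $\|\omega\|_2\le L$, then
\[
ms^2/2\le16\pi^4d^2\sigma^2L^4<1/2 .
\]
So $\|v_\omega\|^{2j}\ge1/2$ for all $j\le m$. If $\omega$ is also heavy, the unit vector $v=v_\omega/\|v_\omega\|$ satisfies $\rho_j\succeq(\eta^2/2)(vv^\dagger)^{\otimes j}$. Appendix~\ref{app:sweep} then applies to $v$, with $\theta=\eta^2/(96m)$ and with $d+1$ in place of $D$.

\emph{The readout.} For each $n=1,\dots,d$, measure $Y_n$ on $\ell$ factors. Divide the average by $4\pi\sigma$, and round to an integer. On $v^{\otimes m}$, the quantity being rounded has mean $\omega_n/(1+s)$, which is within $sL<1/4$ of $\omega_n$. By Chebyshev's inequality, it deviates from its mean by $1/4$ or more with probability at most $1/(\pi^2\sigma^2\ell)<1/(8d)$. So $\omega$ is returned with probability at least $7/8$, and the rest of Appendix~\ref{app:main} applies unchanged.
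\end{proof}

\end{document}
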